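# Sequential Counterfactual Risk Minimization with Few Deployments: Optimal Rates without Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Counterfactual Risk Minimization (SCRM) alternates between learning a policy from logged bandit feedback and deploying it. It attains fast rates under a Hölderian error bound of exponent $\beta\le1$, but existing guarantees use at least logarithmically many policy updates. For policy classes of logarithmic complexity, we determine the minimax exponents of the excess risk and of the regret for every number of updates and every $\beta\in[0,2)$, with no bound on the importance weights. For $0<\beta\le 1$, order $\log\log n$ updates are necessary and sufficient to reach the excess risk $n^{-1/(2-\beta)}$, up to logarithms. For $\beta>1$ this rate is faster than $1/n$, and a constant number of updates suffices. For nonparametric classes, we improve the best known regret exponent without overlap and prove that the new one is optimal.

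## 1. Introduction

A policy learned from logged data is limited by how well the logs cover good actions. Deploying the learned policy produces better logs, and the process can be repeated. Deployments are costly, however, so guarantees should account for their number as well as for the sample size $n$.

Zenati et al. (2023) formalized this procedure as SCRM. They assume bounded importance weights, logarithmic complexity, and a Hölderian error bound whose exponent $\beta$ is at most one in their proof. With about $\log_2 n$ updates, their main result gives excess risk $O(n^{-1/(2-\beta)}\log n)$ and regret $O(n^{(1-\beta)/(2-\beta)}\log^2 n)$. The strongest extension we know of is by Girard et al. (2026). They remove the overlap assumption and allow entropy of order $\epsilon^{-p}$, $p<2$. Updating after every observation, they obtain for $\beta\le1$ the regret
$$\tilde O\Big(n^{1-\frac1{2-\beta+p/2}}\Big),\tag{1}$$
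and $O(\log^2n)$ for parametric classes with $\beta=1$.

Our main result identifies the best accuracy attainable with any given number of updates. We prove that the excess risks of a new learning rule obey an explicit recursion, and that no learner improves on this recursion by more than logarithmic factors and powers of the number of updates (Propositions 5.1, 5.2 and 5.4). The result includes the range $1<\beta<2$, where the excess risk is $o(1/n)$ and the regret is bounded.

We also improve both bounds of Girard et al. under their assumptions. In (1), we replace $p/2$ by the optimal $\beta p/2$, and $O(\log\log n)$ updates suffice for this exponent (Proposition 5.3). When the constant of the error bound is known, a separate short argument replaces $\log^2 n$ by $\log n$ (Proposition 5.5).

## 2. Related Work

Counterfactual risk minimization is due to Swaminathan and Joachims (2015), and sequential designs were suggested by Bottou et al. (2013). We take the framework, the error bound and the control variate from Zenati et al. (2023). Haddouche and Sakhi (2026) obtain sequential PAC-Bayesian rates $n^{-a}$, for any $a<1$, when optimal actions are covered and separated. Girard et al. (2026) derive our nonparametric exponent for $\beta\le1$ under a uniform lower bound on the propensities, and obtain the slower rate (1) without it.

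Our estimator combines known devices. The smoothed weight is the harmonic correction of Metelli et al. (2021), a relative of implicit exploration. The use of smoothing bias to absorb fluctuations appears in Gabbianelli et al. (2024) and Sakhi et al. (2024), and Ryu et al. (2025) adapt the smoothing level to the data. Median-of-means tournaments are due to Lugosi and Mendelson (2020), and their min-max form to Lecué and Lerasle (2020). Sen et al. (2018) apply medians of means to importance weights under $\chi^2$ conditions. What we add is a Hellinger continuity bound on the bias, which lets the tournament go below $1/n$.

The cost of limited adaptivity is known for multi-armed bandits (Perchet et al., 2016; Gao et al., 2019) and for smooth rewards under a margin condition (Jiang and Ma, 2024). We borrow their principle of equalizing regret across batches. Our lower bound hides information along a chain, in the spirit of lower bounds for parallel and batched optimization (Nemirovski, 1994; Duchi et al., 2018). Kim et al. (2026) study coverage that improves across rounds in preference learning. Rates beyond $1/n$ are known for plug-in methods, which need an accurate regression model (Audibert and Tsybakov, 2007; Wang et al., 2026). We assume no such model.

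## 3. The Sequential Learning Problem

This section fixes the model and the class of designs.

**Notations.** The symbol $\lesssim$ hides constants depending only on the parameters $\beta,\gamma$ introduced below, and on $p,A$ in the nonparametric case. In $O(\cdot)$, all problem parameters and the confidence level are fixed. We assume the usual measurability of suprema and that the minima below are attained.

### 3.1 Background

Contexts $x$ are i.i.d. A model $\theta\in\Theta$ draws an action $a$ from a density $\pi_\theta(\cdot|x)$. A loss $y\in[-1,0]$ is then drawn from a fixed law given $(x,a)$. Let $L(\theta)$ be the expected loss, $\theta^*$ a minimizer, and $\Delta(\theta)=L(\theta)-L(\theta^*)\in[0,1]$. Define
$$\chi^2(\theta\|\theta')=\mathbb E_x\!\int\frac{(\pi_\theta-\pi_{\theta'})^2}{\pi_{\theta'}},\qquad h^2(\theta,\theta')=\mathbb E_x\!\int(\sqrt{\pi_\theta}-\sqrt{\pi_{\theta'}})^2 .$$
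When finite, the first quantity is the variance of the importance weight $\pi_\theta/\pi_{\theta'}$ under $\theta'$. One always has $h^2\le\chi^2$.

### 3.2 Designs with a budget of updates

**Definition 3.1 (Excess risk and regret).** A design with $M\ge1$ updates deploys $\theta_0,\dots,\theta_M\in\Theta$ in turn, for $n_0\ge1$ and $n_1,\dots,n_M\ge0$ rounds summing to $n$. We set
$$\Delta_m=\Delta(\theta_m),\qquad R_n=\sum_{m=0}^Mn_m\Delta_m .$$

Our upper bounds use batch sizes fixed in advance and any $\theta_0$. Our lower bounds allow randomized designs that see each loss immediately and choose when to update.

**Example 3.1 (Constrained Gaussian policies).** Take $\pi_\theta=\mathcal N(\theta,1)$, $\Theta=[0,1]$ and $y=-\mathbf 1\{a\ge0\}$. Then $\theta^*=1$, $\Delta(\theta)\asymp1-\theta$ and $\chi^2(\theta^*\|\theta)=e^{(1-\theta)^2}-1\asymp\Delta(\theta)^2$. The ratio of any two distinct policies is unbounded, so the theorems of Zenati et al. and Girard et al. do not apply. Our assumptions hold for every $\beta<2$.

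> **Algorithm 1: Tournament SCRM**
>
> For $m=0,\dots,M-1$:
> 1. Deploy $\theta_m$ for $n_m$ rounds.
> 2. If $n_m<K_m$, set $\theta_{m+1}=\theta_m$. Otherwise compute $\hat\lambda$ by (3) and $\theta_{m+1}$ by (4).
>
> Deploy $\theta_M$ for the remaining rounds.

## 4. Variance-Dependent Guarantees without Overlap

We now analyze one update, conditionally on the past. Let $P$ denote expectation over one observation collected by $\theta_m$, and $\|\cdot\|$ the $L_2(P)$ norm.

### 4.1 Smoothed weights and medians of means

For $\lambda\in\Lambda=\{2^{-j}:1\le j\le\lceil\log_2n_m\rceil\}$, let
$$f_{\theta,\lambda}(x,a,y)=y\,\frac{\pi_\theta(a|x)-\pi_{\theta_m}(a|x)}{(1-\lambda)\pi_{\theta_m}(a|x)+\lambda\pi_\theta(a|x)} .$$
The class $\mathcal F$ of these functions contains $0$. Split the batch into an odd number $K_m$ of blocks of size $\lfloor n_m/K_m\rfloor$, discarding the remainder. We write $\mathrm{MoM}(f)$ for the median of the block averages of $f$.

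**Assumption 4.1 (Complexity).** One of the following holds, with $A\ge2$.

- **(P)** There is $d\ge1$ with the following property. For all $\theta'\in\Theta$, all $\epsilon\in(0,1]$ and any $k$ points $(x_i,a_i)$ where $\pi_{\theta'}>0$, the functions $\phi_\theta=\pi_\theta/(\pi_\theta+\pi_{\theta'})$ have a sup-norm $\epsilon$-cover on these points of size at most $(Ak/\epsilon)^d$.
- **(N)** There is $p\in(0,2)$ such that, for all $\epsilon\in(0,1]$, $\Theta$ has an $\epsilon$-net of size at most $\exp(A\epsilon^{-p})$ for $D(\theta,\theta')=\|\log\pi_\theta-\log\pi_{\theta'}\|_\infty$.

Condition (N) is that of Girard et al., and their parametric condition implies (P).

The assumptions of Zenati et al., taken for all sample sizes and logging models, also imply (P), with $A=2W$ for their weight bound $W$. Indeed, they provide a cover of the functions $w/(1+w/n)$, where $w=\pi_\theta/\pi_{\theta'}$, at radius $W/n$ on $2n$ points with $n^d$ elements. The quantity $\phi_\theta=w/(1+w)$ is 1-Lipschitz in $w/(1+w/n)$, so one can take $n=\lceil Wk/\epsilon\rceil$.

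Gaussian policies $\mathcal N(\theta^\top x,\sigma^2)$ with $\theta\in\mathbb R^d$ satisfy (P) too. The sets $\{\theta:\phi_\theta(x_i,a_i)>j\epsilon\}$ are slabs, and they cut $\mathbb R^d$ into at most $(Ak/\epsilon)^d$ cells for a numerical $A$.

### 4.2 Learning strategy

Fix $\delta\in(0,1)$, a large enough constant $c$ (depending only on $p$ under (N)), and a tuning parameter $\bar\kappa\ge1$ or $\omega\in(0,1)$. Put $\delta_m=\delta/((m+1)(m+2))$. Let $K_m$ be the smallest odd integer above
$$c\big(\bar\kappa d\log(An_m)+\log(1/\delta_m)\big)\ \text{ under (P)},\qquad c\big(A+n_m^\omega+\log(n_m/\delta_m)\big)\ \text{ under (N)}.$$
Set $s=c\sqrt{K_m/n_m}$. Let $\eta=n_m^{-\bar\kappa}$ under (P) and $\eta=s(512A/K_m)^{1/p}$ under (N). In both cases $\eta\le s$.

**Proposition 4.1 (Generalization error bound).** Suppose that Assumption 4.1 holds and $n_m\ge K_m$. With probability at least $1-\delta_m$, for all $f,f'\in\mathcal F$,
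$$|\mathrm{MoM}(f-f')-P(f-f')|\le s\|f-f'\|+\eta(1+\|f'\|).\tag{2}$$

The proof is in Appendix A.2. The update has two stages. A pessimistic criterion selects the smoothing level, and a tournament at that level selects the model:
$$(\bar\theta,\hat\lambda)\in\operatorname*{arg\,min}_{\theta\in\Theta,\ \lambda\in\Lambda}\ \mathrm{MoM}(f_{\theta,\lambda})+\frac{2s^2}{\lambda},\tag{3}$$
$$\theta_{m+1}\in\operatorname*{arg\,min}_{\theta\in\Theta}\ \sup_{\theta'\in\Theta}\ \mathrm{MoM}(f_{\theta,\hat\lambda}-f_{\theta',\hat\lambda}).\tag{4}$$

### 4.3 Excess risk upper bound

**Proposition 4.2 (Excess risk bound).** Let $\nu^2=\chi^2(\theta^*\|\theta_m)$. On the event (2),
$$\Delta_{m+1}\lesssim\nu s+s^2+\eta .$$
If moreover $\gamma h^2(\theta,\theta^*)\le\Delta(\theta)^\beta$ for all $\theta$, with $\gamma>0$ and $1<\beta<2$, then on the same event
$$\Delta_{m+1}\lesssim(\nu s+s^2)^{1/(2-\beta)}+\eta(1+\nu).$$

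The proof is in Appendix A.3. The second bound reflects the fact that two nearby policies have almost the same bias, which cancels when they are compared.

## 5. Analysis of Sequential Deployments

We now iterate Proposition 4.2 and show that the resulting rates are optimal.

**Assumption 5.1 (Hölderian error bound).** For some $\gamma>0$ and $\beta\in[0,2)$, every $\theta\in\Theta$ satisfies $\gamma\chi^2(\theta^*\|\theta)\le\Delta(\theta)^\beta$.

For $\beta\le1$, the proofs of Propositions 5.1 to 5.3 allow the minimizer $\theta^*$ to depend on $\theta$, as Zenati et al. do. Define
$$\alpha=\frac1{2-\beta},\qquad\kappa=\max(1,\alpha),\qquad\zeta=\frac1{2-\beta+\beta p/2},$$
$$\Psi(\Delta,\xi)=\max\big\{(\xi\Delta^\beta)^{\kappa/2},\ \xi^\alpha\big\}.$$
We take any $\bar\kappa\ge\kappa$ under (P), and $\omega=\beta p\zeta/2$ under (N). The algorithm never uses $\gamma$. Under (P), the single choice $\bar\kappa=1$ covers all $\beta\le1$.

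**Proposition 5.1 (Recursion).** Under Assumptions 4.1 and 5.1, there is a constant $1\le C\lesssim1$ such that, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\Delta_{m+1}\le\Psi(\Delta_m,\ CK_m/n_m)\qquad\text{for all }m<M.$$

The rates are described by two nondecreasing sequences, with $v_0=u_0=0$:
$$v_{m+1}=\min\Big\{\frac\kappa2(1+\beta v_m),\ \alpha\Big\},\qquad u_{m+1}=\min\Big\{\frac\kappa2\big(1+(1+\beta)u_m\big),\ \alpha(1+u_m)\Big\}.$$

**Proposition 5.2 (Parametric rates).** Under (P) and Assumption 5.1, each bound below holds with probability at least $1-\delta$.

(i) For any $M\le n$, there are $\ell\lesssim\bar\kappa d\log(An)+\log(1/\delta)$ and batch sizes giving, respectively,
$$\Delta_M\le\Big(\frac{2M\ell}n\Big)^{v_M}\qquad\text{and}\qquad R_n\le2(M+1)\,\ell\,\Big(\frac n\ell\Big)^{\frac1{1+u_M}} .$$

(ii) With $n_0$ fixed and $n_m=n_02^m$ for $m<M=\lfloor\log_2(1+n/n_0)\rfloor$,
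$$\Delta_M=O\Big(\Big(\frac{\log n}n\Big)^{\alpha}\Big),\qquad R_n=\begin{cases}O(n^{1-\alpha}\log^\alpha n)&\beta<1,\\ O(\log^2n)&\beta=1,\\ O(1)&\beta>1.\end{cases}$$
For $\beta>0$, the bound on $\Delta_M$ also holds with $M=\lceil\log\log n/\log(2/\beta)\rceil$ and $n_0=\lfloor2^{-M}n\rfloor$.

**Proposition 5.3 (Nonparametric rates).** Under (N) and Assumption 5.1 with $\beta>0$, each statement below holds with probability at least $1-\delta$.

(i) Doubling batches give $\Delta_M=O(n^{-\zeta})$. The regret is $O(n^{1-\zeta})$ if $\zeta<1$, $O(\log n)$ if $\zeta=1$, and $O(1)$ if $\zeta>1$.

(ii) If $\zeta<1$, a schedule with $O(\log\log n)$ updates gives $R_n=O(n^{1-\zeta}\log\log n)$.

**Proposition 5.4 (Lower bounds).** Let $\beta\in[0,2)$ and $\gamma\le2^{-18}$. For each inequality below there is a policy class with the following property. Every design satisfies the inequality with probability at least $1/3$ in some environment obeying Assumption 5.1.

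(i) For any $n,M\ge1$ and designs with $M$ updates, writing $S=M+1$,
$$\Delta_M\ge\frac{(S^2n)^{-v_M}}{16S},\qquad R_n\ge\frac{n^{1/(1+u_M)}}{16S^3}.$$
The classes have at most $(8S)^{S+2}n$ elements.

(ii) For $\beta>0$, $p\in(0,2)$, $n$ large enough and any number of updates,
$$\Delta_M\ge2^{-11}n^{-\zeta},\qquad R_n\ge2^{-11}n^{1-\zeta}.$$
The class satisfies (N) with $A=2$.

At $\beta=1$, a different rule saves a logarithm when updates are free.

**Proposition 5.5 (Logarithmic regret).** Suppose that Assumption 5.1 holds with $\beta=1$ and known $\gamma$, and that $\Theta$ has $\epsilon$-nets for $D$ of size at most $(A/\epsilon)^d$. A design that updates at every round achieves $R_n\lesssim d\log(An)+\log(1/\delta)$ with probability at least $1-\delta$.

The upper bounds are proved in Appendix A.4 and the lower bounds in Appendix B.

**Discussion.** A finite class satisfies (P) with $d=1$ and $A=|\Theta|$. Propositions 5.2(i) and 5.4(i) therefore match up to a polynomial in $M$ and $\log n$. The table gives the exponents. Its last two columns give the number of updates necessary and sufficient to reach the unrestricted rates up to logarithms.

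| | Excess risk exponent $v_M$ | Regret exponent $\frac1{1+u_M}$ | Updates for excess risk | Updates for regret |
|---|---|---|---|---|
| $0<\beta<1$ | $\frac{1-(\beta/2)^M}{2-\beta}$ | $\frac{1-\beta}{2-\beta-((1+\beta)/2)^M}$ | $\asymp\log\log n$ | $\asymp\log\log n$ |
| $\beta=1$ | $1-2^{-M}$ | $\frac2{M+2}$ | $\asymp\log\log n$ | $\asymp\frac{\log n}{\log\log n}$ |
| $1<\beta<2$ | $\frac1{2-\beta}$ for $M\ge M_0(\beta)$ | $\asymp(2-\beta)^M$ | $M_0(\beta)$ | $\asymp\log\log n$ |

Here $M_0(\beta)$ is finite, and it equals $2$ for $\beta\ge4/3$.

Proposition 5.3 improves (1) by a power of $n$ whenever $\beta<1$. For $\beta=1/2$ and $p=1$, the regret falls from $n^{1/2}$ to $n^{3/7}$.

The excess risk lower bound relies on large weights. If all weights are at most $W$, the importance-weighted excess loss has variance at most $W\chi^2(\theta^*\|\theta)\le W\Delta(\theta)^\beta/\gamma$ under any logging model. A Bernstein condition then holds already in the first batch.

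## 6. Discussions

Under the Hölderian error bound, the single map $\Psi$ describes what a deployment can achieve. Several questions remain open. The bounds in Propositions 5.2(i) and 5.4(i) differ by logarithmic factors and powers of $M$. The lower bounds concern designs that stay in the policy class, and their hard classes depend on $n$. The regret schedules with few updates and the tuning under (N) use $\beta$. Finally, our results are statistical: we give no efficient solver for (3) and (4) and report no experiments.

---

Appendix A proves the upper bounds and Appendix B the lower bounds. The standard inequalities used there can be found in Boucheron et al. (2013) and Tsybakov (2009).

## A. Analysis details

In A.1 to A.3 we write $q=\pi_{\theta_m}$, $n=n_m$ and $K=K_m$.

### A.1 Bias and variance of the smoothed weights

Let $\mu(x,a)=\mathbb E[\,|y|\mid x,a]\in[0,1]$. With $0/0=0$, define
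$$b(\theta,\lambda)=\mathbb E_x\int\mu\,\frac{\lambda(\pi_\theta-q)^2}{(1-\lambda)q+\lambda\pi_\theta}.$$

**Lemma A.1.** For $0<\lambda\le1/2$ and all $\theta,\theta'$:

1. $Pf_{\theta,\lambda}=L(\theta)-L(\theta_m)+b(\theta,\lambda)$, and $0\le b(\theta,\lambda)\le2\lambda\chi^2(\theta\|\theta_m)$.
2. $\|f_{\theta,\lambda}\|^2\le2b(\theta,\lambda)/\lambda$, and hence $s\|f_{\theta,\lambda}\|\le b(\theta,\lambda)/2+s^2/\lambda$.
3. $\|f_{\theta,\lambda}-f_{\theta',\lambda}\|\le3h(\theta,\theta')/\sqrt\lambda$.
4. $|\sqrt{b(\theta,\lambda)}-\sqrt{b(\theta',\lambda)}|\le3h(\theta,\theta')$.

*Proof.* Let $Q=(1-\lambda)q+\lambda\pi_\theta\ge q/2$. Then $Pf_{\theta,\lambda}=-\mathbb E_x\int\mu(\pi_\theta-q)q/Q$ and $1-q/Q=\lambda(\pi_\theta-q)/Q$. This gives item 1.

Item 2 follows from $y^2\le|y|$, $q/Q\le2$ and the arithmetic-geometric mean inequality.

For item 3, put $t=\sqrt{\pi_\theta/q}$. The derivative of $(t^2-1)/(1-\lambda+\lambda t^2)$ is $2t/(1-\lambda+\lambda t^2)^2$. It is at most $3/\sqrt\lambda$, because $1-\lambda+\lambda t^2\ge\max(1/2,\,t\sqrt{2\lambda})$. Square the resulting Lipschitz bound and integrate against $q$.

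For item 4, put $t=\sqrt{\pi_\theta}$. The function $\sqrt\lambda(t^2-q)/\sqrt Q$ has derivative $(\sqrt\lambda\,t/\sqrt Q)(1+q/Q)\in[0,3]$. Its $L_2$ norm with weight $\mu\le1$ is $\sqrt{b(\theta,\lambda)}$, so the triangle inequality concludes. ∎

### A.2 Proof of Proposition 4.1

Let $P_k$ denote the average over block $k$, and let $\bar n\ge n/(2K)$ be the block size.

**Step: case (P).** We apply the classical ghost sample argument to blocks. Let $\mathcal G=\{f-f':f,f'\in\mathcal F\}$. With $\theta'=\theta_m$ in (P),
$$f_{\theta,\lambda}=y\,\frac{2\phi_\theta-1}{(1-\lambda)(1-\phi_\theta)+\lambda\phi_\theta},$$
which is Lipschitz in $\phi_\theta\in[0,1]$ with constant $\lambda^{-2}\le4n^2$. On any $2n$ observations, $\mathcal G$ therefore has a sup-norm $\eta/2$-cover of size at most $\mathcal N=|\Lambda|^2(32An^3/\eta)^{2d}$.

Put $t_g=Pg+\sqrt{8/\bar n}\,\|g\|$. Let $\mathcal B$ be the event that $\mathrm{MoM}(g)>t_g+\eta$ for some $g\in\mathcal G$. Draw an independent copy of the batch, with block averages $P'_k$. For fixed $g$, Chebyshev's inequality gives $\Pr(P'_kg>t_g)\le1/8$. By Markov's inequality, with probability at least $1/2$, at most $K/4$ ghost blocks exceed $t_g$.

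Hence, with probability at least $\Pr(\mathcal B)/2$, some $g$ has at least $K/2$ original blocks above $t_g+\eta$ and at most $K/4$ ghost blocks above $t_g$. Its cover element $\tilde g$ and the threshold $t=t_g+\eta/2$ then satisfy
$$\sum_{k=1}^K\big(\mathbf 1\{P_k\tilde g>t\}-\mathbf 1\{P'_k\tilde g>t\}\big)\ge K/4 .$$
Swap each block with its ghost independently with probability $1/2$. This preserves the joint law, and the cover can be chosen independently of the swaps. As $\tilde g$ and $t$ vary, there are at most $(2K+1)\mathcal N$ patterns of indicators. Hoeffding's inequality over the swaps gives
$$\Pr(\mathcal B)\le2(2K+1)\mathcal Ne^{-K/32}\le\delta_m$$
for $c$ large. Since $\mathcal G=-\mathcal G$ and $\sqrt{8/\bar n}\le s$, inequality (2) follows.

**Step: case (N), local increments.** Let $r=(512A/K)^{1/p}\le1$, and take an $r$-net of size at most $e^{K/512}$. Fix a net point $\theta^\circ$ and $\lambda\in\Lambda$. Put $f^\circ=f_{\theta^\circ,\lambda}$ and $F=1+|f^\circ|$.

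The weight $\tilde w_\theta=\pi_\theta/((1-\lambda)q+\lambda\pi_\theta)$ satisfies $f_{\theta,\lambda}=y(\tilde w_\theta-1)/(1-\lambda)$, so $|y|\tilde w_{\theta^\circ}\le F$. Also, $\log\tilde w_\theta$ is 1-Lipschitz in $\log\pi_\theta$. For $\theta,\theta'$ within distance $r$ of $\theta^\circ$, it follows that
$$|f_{\theta,\lambda}-f_{\theta',\lambda}|\le2e\,D(\theta,\theta')\,|y|\tilde w_{\theta^\circ}\le6D(\theta,\theta')F.\tag{5}$$
Let $\mathcal H=\{f_{\theta,\lambda}-f^\circ:D(\theta,\theta^\circ)\le r\}$. By (5), symmetrization and Dudley's entropy bound,
$$\mathbb E\sup_{g\in\mathcal H}\Big|\frac1K\sum_k(P_k-P)g\Big|\lesssim\frac{\|F\|}{\sqrt n}\int_0^r\sqrt{A\epsilon^{-p}}\,d\epsilon\lesssim r\|F\|\sqrt{K/n}.$$
In this step and the next, hidden constants depend only on $p$.

**Step: case (N), counting blocks.** We follow Lugosi and Mendelson (2020). Let $u=c'r\|F\|\sqrt{K/n}$, and define
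$$\psi(t)=\min\{1,(|t|/u-1)_+\},\qquad Z=\sup_{g\in\mathcal H}\frac1K\sum_k\psi((P_k-P)g).$$
Chebyshev's inequality, symmetrization, contraction and desymmetrization give
$$\mathbb EZ\le\frac{36r^2\|F\|^2}{\bar nu^2}+\frac8u\,\mathbb E\sup_{g\in\mathcal H}\Big|\frac1K\sum_k(P_k-P)g\Big|\le\frac1{16}$$
for $c'$ large. By the bounded differences inequality, $Z\le1/8$ except with probability $e^{-K/128}$. In that case each $g\in\mathcal H$ deviates from its mean by more than $2u$ on at most $K/8$ blocks.

Now take two centers $f^\circ,f'^\circ$. By Chebyshev's and Hoeffding's inequalities, their difference deviates by more than $4\|f^\circ-f'^\circ\|/\sqrt{\bar n}$ on at most $K/8$ blocks, except with probability $e^{-K/128}$. The total failure probability over centers and pairs is at most $2|\Lambda|^2e^{-K/256}\le\delta_m$.

On the remaining event, consider any $f,f'$, with centers $f^\circ,f'^\circ$ and envelopes $F,F'$. On at least $5K/8$ blocks, and hence at the median, the deviation of $f-f'$ is
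$$\lesssim\sqrt{K/n}\,\big(\|f^\circ-f'^\circ\|+r\|F\|+r\|F'\|\big).$$
By (5), $\|f^\circ-f'^\circ\|\le\|f-f'\|+6r(\|F\|+\|F'\|)$. Applying (5) with $\theta$ as the center gives $F\le7(1+|f|)$, and likewise $F'\le7(1+|f'|)$. Together with $\|f\|\le\|f'\|+\|f-f'\|$ and $r\le1$, this proves (2) with $\eta=rs$. ∎

### A.3 Proof of Proposition 4.2

We may assume $\nu s+s^2\le1$, since otherwise both claims are trivial. Then $\eta\le s\le1$ and $s/\nu\ge s^2\ge1/n$. Set $E=9(\nu s+s^2)+2\eta$.

**Step: the selected smoothing level.** Apply (2) with $f'=0$, and items 1 and 2 of Lemma A.1. The criterion in (3), minus $L(\theta)-L(\theta_m)$, lies between
$$\frac{b(\theta,\lambda)}2+\frac{s^2}\lambda-\eta\qquad\text{and}\qquad\frac{3b(\theta,\lambda)}2+\frac{3s^2}\lambda+\eta .$$
If $s/\nu\le1/2$, choose $\lambda\in\Lambda\cap[s/\nu,2s/\nu]$. Otherwise choose $\lambda=1/2$. In both cases $\lambda\nu^2+s^2/\lambda\le3(\nu s+s^2)$. Comparing $(\bar\theta,\hat\lambda)$ with $(\theta^*,\lambda)$ yields
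$$\Delta(\bar\theta)+\frac{b(\bar\theta,\hat\lambda)}2+\frac{s^2}{\hat\lambda}\le E.\tag{6}$$
From now on we omit the argument $\hat\lambda$.

**Step: a property of the tournament.** Let $G(\theta,\theta')=\mathrm{MoM}(f_\theta-f_{\theta'})$, which is antisymmetric. Suppose that some $\theta^\circ$ and $t$ satisfy
$$G(\theta,\theta^\circ)\ge\Delta(\theta)/2-t\qquad\text{for all }\theta.\tag{7}$$
Then $\sup_\theta G(\theta^\circ,\theta)\le t$. By (4), $G(\theta_{m+1},\theta^\circ)\le t$, and (7) gives $\Delta_{m+1}\le4t$.

**Step: the first bound.** Using (2), $\eta\le s$, Lemma A.1 and (6),
$$\begin{aligned}G(\theta,\bar\theta)&\ge\Delta(\theta)-\Delta(\bar\theta)+b(\theta)-b(\bar\theta)-s\|f_\theta\|-2s\|f_{\bar\theta}\|-\eta\\&\ge\Delta(\theta)-\Delta(\bar\theta)-2b(\bar\theta)-3s^2/\hat\lambda-\eta\ \ge\ \Delta(\theta)-5E.\end{aligned}$$
So (7) holds with $t=5E$.

**Step: the second bound.** Since $\beta>1$ and $\Delta\le1$, we have $h^2(\bar\theta,\theta^*)\le\Delta(\bar\theta)/\gamma\le E/\gamma$. Item 4 and (6) give $\sqrt{b(\theta^*)}\le\sqrt{2E}+3\sqrt{E/\gamma}$. A second use of item 4 gives
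$$b(\theta)-b(\theta^*)\ge2\sqrt{b(\theta^*)}\big(\sqrt{b(\theta)}-\sqrt{b(\theta^*)}\big)\ge-6\sqrt{b(\theta^*)}\,h(\theta,\theta^*).$$
Item 3 and (6) give $s\|f_\theta-f_{\theta^*}\|\le3\sqrt E\,h(\theta,\theta^*)$. Items 1 and 2 give $\|f_{\theta^*}\|\le2\nu$. By (2) and Young's inequality, there are $C_1,C_2\lesssim1$ such that
$$G(\theta,\theta^*)\ge\Delta(\theta)-C_1\sqrt E\,\Delta(\theta)^{\beta/2}-\eta(1+2\nu)\ge\frac{\Delta(\theta)}2-C_2E^\alpha-\eta(1+2\nu).$$
This is (7) with $\theta^\circ=\theta^*$. Finally $E^\alpha\lesssim(\nu s+s^2)^\alpha+\eta$, because $\alpha>1$ and $\eta\le1$. ∎

### A.4 Regret analysis

**Proof of Proposition 5.1.** Since $\sum_m\delta_m\le\delta$, inequality (2) holds at all updates with probability at least $1-\delta$. Let $\xi=K_m/n_m$. The claim is trivial if $\xi>1$, so assume $\xi\le1$.

We first check that $\eta\lesssim\xi^\alpha$. Under (P), this follows from $\bar\kappa\ge\alpha$. Under (N), the inequality $K_m\ge n_m^\omega$ is equivalent to $K_m^{-1/p}\le\xi^{\alpha\beta/2}$, and $(1+\alpha\beta)/2=\alpha$.

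Assumption 5.1 gives $\nu^2\le\Delta_m^\beta/\gamma\le1/\gamma$, and it implies the Hellinger condition of Proposition 4.2. Use the first bound of that proposition if $\beta\le1$ and the second otherwise. We obtain
$$\Delta_{m+1}\lesssim(\xi\Delta_m^\beta)^{\kappa/2}+\xi^\kappa+\xi^\alpha\lesssim\Psi(\Delta_m,\xi).$$
Both exponents of $\xi$ in $\Psi$ are at least $1/2$, so the constant can be moved into the second argument. ∎

Write $\xi_m=CK_m/n_m$. Since $\kappa\ge1$ and $\Delta_{m+1}\le1$, the recursion implies
$$\Delta_{m+1}\le\max\big\{(\xi_m\Delta_m^\beta)^{1/2},\ \xi_m^\alpha\big\}.\tag{8}$$

**Proof of Proposition 5.2.**

**Step: a fixed number of updates.** Choose $\ell\ge1$ of the stated order with $CK_m\le\ell$ for all $m,n_m\le n$.

For the excess risk, take $n_m=\lfloor n/M\rfloor$ for $m<M$. Then $\xi_m\le\xi:=2M\ell/n$, and we may assume $\xi\le1$. Since $\Psi$ is monotone and $\Psi(\xi^{v_m},\xi)=\xi^{v_{m+1}}$, induction gives $\Delta_m\le\xi^{v_m}$.

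For the regret, we may assume $\ell\le n$. Let $B=(n/\ell)^{1/(1+u_M)}$ and $n_m=\lceil\ell B^{1+u_m}\rceil$, stopping when $n$ rounds have been used. This happens at the latest in deployment $M$. By definition of $u_m$,
$$\Psi(B^{-u_m},B^{-1-u_m})=B^{-u_{m+1}}\qquad\text{for every }B\ge1.\tag{9}$$
Hence $\Delta_m\le B^{-u_m}$, and each deployment contributes at most $2\ell B$ to the regret.

**Step: doubling batches.** Define $\xi_M$ with the nominal size $n_02^M$. Since $K_m$ is nondecreasing, $\xi_m\le2\xi_{m+1}$. Put $\Gamma_m=\max(1,\Delta_m/\xi_m^\alpha)$. Then (8) gives $\Gamma_{m+1}\le2^\alpha\Gamma_m^{\beta/2}$, and $\Gamma_0\le n_0^\alpha$. Therefore
$$\Delta_m\lesssim n_0^{\alpha(\beta/2)^m}\xi_m^\alpha.\tag{10}$$
For both choices of $(n_0,M)$, the prefactor at $m=M$ is bounded and $n_02^M\asymp n$. This gives the excess risk bound. For fixed $n_0$, (10) gives $R_n=O\big(\sum_{m\le M}2^{m(1-\alpha)}(m+1)^\alpha\big)$, which yields the three cases. ∎

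**The entries of the table.** For $\beta\le1$, the first term attains the minimum defining $v_{m+1}$ when $v_m\le\alpha$. It attains the minimum defining $u_{m+1}$ when $(1-\beta)u_m\le1$. Both conditions persist by induction, and solving the linear recursions gives the first two rows.

For $\beta>1$, we have $v_m\ge\alpha(1-(\beta/2)^m)$ and $\alpha\beta>1$. So eventually $\beta v_m\ge1$, and then $v_{m+1}=\alpha$. Since $v_1=\alpha/2$, we have $v_2=\alpha$ exactly when $\beta\ge4/3$. Moreover $\alpha(u_m+1/2)\le u_{m+1}\le\alpha(u_m+1)$, so $u_M\asymp\alpha^M$.

The last two columns follow by requiring each exponent to be within $O(\log\log n/\log n)$ of its limit.

**Proof of Proposition 5.3.** For both schedules below, $K_m=O(n_m^\omega)$. Since $1-\omega=(2-\beta)\zeta$, we have $\xi_m\le C'n_m^{-(2-\beta)\zeta}$ with $C'\ge1$ independent of $m$ and $n$.

For doubling batches, (10) gives $\Delta_m=O(2^{-m\zeta})$. Summation proves (i).

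For (ii), let $\varrho=\beta/2+(1-\beta/2)\zeta\in[\zeta,1)$ and $n_m=\lceil n^{1-\zeta\varrho^m}\rceil$, stopping after $n$ rounds. Induction in (8) gives $\Delta_m\le C'^\alpha n^{-\zeta(1-\varrho^m)}$, because
$$\tfrac12\big[(2-\beta)(1-\zeta\varrho^m)+\beta(1-\varrho^m)\big]=1-\varrho^{m+1}\le1-\zeta\varrho^m .$$
Each batch thus costs $O(n^{1-\zeta})$. After $O(\log\log n)$ batches we have $n_m\ge n/2$, and two more exhaust the horizon. ∎

**Proof of Proposition 5.5.** We use the Prod update of Cesa-Bianchi et al. (2007). Bounding its second-order term by $\chi^2$ is in the spirit of Eldowa et al. (2024), and the passage to a fast rate follows Koolen et al. (2016).

Let $\Theta'$ be a $1/n$-net for $D$, let $p_1$ be uniform on it, and set $\lambda=\min(\gamma,1)/32$. At round $t$, deploy a fresh draw $\vartheta_t\sim p_t$. Given the past, the action has density $q_t=\sum_\theta p_t(\theta)\pi_\theta$. Set
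$$p_{t+1}(\theta)=p_t(\theta)\big(1+\lambda Z_t(\theta)\big),\qquad Z_t(\theta)=-y_t\Big(\frac{\pi_\theta(a_t|x_t)}{q_t(a_t|x_t)}-1\Big)\ge-1 .$$
This is again a probability vector.

Let $\theta^\circ\in\Theta'$ be within $1/n$ of $\theta^*$. Write $Z_t=Z_t(\theta^\circ)$ and $\bar\Delta_t=\sum_\theta p_t(\theta)\Delta(\theta)$, and let $\mathbb E_t$ denote expectation given the past. Convexity of $\chi^2$ and Assumption 5.1 give
$$\mathbb E_tZ_t^2\le e^{2/n}(1+\bar\Delta_t/\gamma)-1\le8\bar\Delta_t/\gamma+8/n,\qquad\mathbb E_tZ_t=\bar\Delta_t-\Delta(\theta^\circ)\ge\bar\Delta_t-2/n .$$
Since $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$,
$$\mathbb E_t(1+\lambda Z_t)^{-1}\le\exp(-\lambda\bar\Delta_t/2+3\lambda/n).$$
Also $\prod_t(1+\lambda Z_t)\le|\Theta'|$, because $p_{n+1}(\theta^\circ)\le1$. Markov's inequality for the associated supermartingale gives $\sum_t\bar\Delta_t\le6+(2/\lambda)\log(2|\Theta'|/\delta)$ with probability at least $1-\delta/2$.

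Finally $\mathbb E_te^{\Delta(\vartheta_t)}\le e^{2\bar\Delta_t}$. Hence $R_n\le2\sum_t\bar\Delta_t+\log(2/\delta)$ with probability at least $1-\delta/2$. ∎

## B. Lower bound details

### B.1 A chain of hidden labels

The hard problem has one unknown label for each deployment. Label $j$ affects the loss only when the action contains a key determined by label $j-1$. A learner that does not yet know this key rarely observes anything about label $j$.

**Lemma B.1.** Let $S=M+1$ and $1\le T_0\le\dots\le T_{M-1}\le n$. Define $\varepsilon_0=1$ and $\varepsilon_{j+1}=\Psi(\varepsilon_j,1/(S^2T_j))$, and suppose this sequence is nonincreasing. There are a class with $|\Theta|\le(8S)^{S+2}n$ and environments satisfying Assumption 5.1 with $\gamma=2^{-12}$ that have the following property. If a design always has $n_0+\dots+n_j\le T_j$ for all $j<M$, then in one of these environments
$$\Pr\big(\Delta_m\ge\varepsilon_m/(16S)\text{ for all }m\le M\big)\ge5/8 .$$

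*Proof.*

**Step: parameters.** For $0\le j\le M$, define masses $\rho_j$, tilts $\tau_j$ and signals $g_j$ as follows.

| | $\sigma$ | $\rho_j$ | $\tau_j$ | $g_j$ |
|---|---|---|---|---|
| $\beta\le1$ | $1/S$ | $\sigma\varepsilon_j^\beta$ | $1/2$ | $\varepsilon_j^{1-\beta}/2$ |
| $\beta>1$ | $1/2$ | $\sigma\varepsilon_j^{2-\beta}$ | $\varepsilon_j^{\beta-1}/2$ | $1/2$ |

In both cases,
$$\rho_j\tau_jg_j=\frac{\sigma\varepsilon_j}4,\quad\rho_j\tau_j^2=\frac{\sigma\varepsilon_j^\beta}4,\quad\rho_jg_j^2=\frac{\sigma\varepsilon_j^{2-\beta}}4,\quad\rho_jg_j=\frac{\sigma\varepsilon_j^{1/\kappa}}2.\tag{11}$$
Also $\sum_j\rho_j\le1$. For $\beta>1$ this uses $\varepsilon_j^{2-\beta}\le\varepsilon_1^{2-\beta}\le1/S$ for $j\ge1$.

Let $N_j=\lceil\sigma\varepsilon_j^\beta/\rho_{j+1}\rceil$ for $0\le j<M$, and $N_{-1}=N_M=1$. Writing $[N]=\{1,\dots,N\}$, set $I_j=[N_j]\times[4S]$ and $\Theta=\prod_{j=0}^MI_j$. The $j$th label of $\theta$ is $\theta(j)\in I_j$. Its first component is the key $k_j(\theta)$, and we put $k_{-1}=1$.

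Since $\sigma\varepsilon_j^\beta\le\rho_j$ and $\rho_{j+1}\le\rho_j$, we have $N_j\le2\rho_j/\rho_{j+1}$. Moreover $\rho_0/\rho_M\le\varepsilon_M^{-(2-\beta)}\le S^2n$. Thus $|\Theta|\le(4S)^S2^MS^2n\le(8S)^{S+2}n$.

**Step: policies and environments.** Context $j$ has probability $\rho_j$. The remaining mass goes to a context with one action and zero loss.

An action in context $j$ is a pair $(k,z)\in[N_{j-1}]\times\{\pm1\}^{I_j}$. Under $\pi_\theta$, all its components are independent. The key $k$ is set to $k_{j-1}(\theta)$ with probability $1/2$ and is drawn uniformly otherwise. The sign $z_{\theta(j)}$ has mean $\tau_j$, and the other signs are fair.

In the environment indexed by $\theta^*\in\Theta$, the variable $-y$ is Bernoulli with mean
$$\tfrac12\big(1+g_j\mathbf 1\{k=k_{j-1}(\theta^*)\}\,z_{\theta^*(j)}\big).$$

**Step: verifying the error bound.** Up to an additive constant,
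$$L(\theta)=-\frac12\sum_j\rho_j\tau_jg_j\,\pi_\theta\big(k=k_{j-1}(\theta^*)\mid j\big)\,\mathbf 1\{\theta(j)=\theta^*(j)\}.$$
The model $\theta^*$ maximizes every summand, and it plays the correct key with probability at least $1/2$. With $J=\{j:\theta(j)\ne\theta^*(j)\}$, (11) gives
$$\Delta(\theta)\ge\frac\sigma{16}\sum_{j\in J}\varepsilon_j.\tag{12}$$

In context $j$, the $\chi^2$ divergence between the sign distributions is zero if $j\notin J$. Otherwise it equals $(1+\tau_j^2)/(1-\tau_j^2)-1\le3\tau_j^2\le1$. The divergence between the key distributions is zero if the keys agree. Otherwise $j-1\in J$ and $N_{j-1}\ge2$, and it is at most $(N_{j-1}+1)/2\le2(N_{j-1}-1)$.

The quantity $1+\chi^2$ is multiplicative over independent components. With $\rho_{M+1}=0$, we get
$$\chi^2(\theta^*\|\theta)\le\sum_{j\in J}\big(3\rho_j\tau_j^2+4\rho_{j+1}(N_j-1)\big)\le5\sigma\sum_{j\in J}\varepsilon_j^\beta\le10\Big(\sigma\sum_{j\in J}\varepsilon_j\Big)^\beta .$$
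The last step is Jensen's inequality when $\beta\le1$, and superadditivity of $t^\beta$ when $\beta>1$. By (12), $\chi^2(\theta^*\|\theta)\le2560\,\Delta(\theta)^\beta$.

**Step: a masked experiment.** Draw $\theta^*$ uniformly, so that its labels are independent. Let $\mathbb P$ be the joint law of $\theta^*$, the design's randomness and the observations. Define $\mathbb Q$ in the same way, except that during deployment $m$ the variable $-y$ is a fair coin in all contexts $j>m$.

Under $\mathbb Q$, deployment $m$ uses only the labels $\theta^*(0),\dots,\theta^*(m)$. The whole history up to and including the choice of $\theta_m$ is therefore independent of $\theta^*(m)$. Hence
$$\mathbb Q\big(\theta_m(m)=\theta^*(m)\text{ for some }m\big)\le S\cdot\frac1{4S}=\frac14.\tag{13}$$

**Step: change of measure.** Let $m(t)$ be the index of the deployment in force at round $t$. The conditional laws of $y_t$ under $\mathbb P$ and $\mathbb Q$ differ only if $x_t=j>m(t)$ and the played key is $k_{j-1}(\theta^*)$. Their divergence is then $-\frac12\log(1-g_j^2)\le g_j^2$.

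On the event $m(t)<j$, we have $t\le T_{j-1}$, and the model in force is $\theta_{\min(m(t),j-1)}$. This last model is determined by the history up to the choice of $\theta_{j-1}$. Under $\mathbb Q$ it is therefore independent of $k_{j-1}(\theta^*)$, and it plays that key with average probability $1/N_{j-1}$. The chain rule and (11) give
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\sum_{j=1}^M\frac{T_{j-1}\rho_jg_j^2}{N_{j-1}}\le\frac\sigma4\sum_{j=1}^MT_{j-1}\min\Big\{\varepsilon_j^{2-\beta},\frac{\varepsilon_j^{2/\kappa}}{\varepsilon_{j-1}^\beta}\Big\}.$$
By the definition of $\varepsilon_j$, the minimum is at most $1/(S^2T_{j-1})$. So the divergence is at most $\sigma M/(4S^2)\le1/32$.

Pinsker's inequality bounds the total variation distance by $1/8$. By (13), with $\mathbb P$-probability at least $5/8$, every $\theta_m$ has the wrong $m$th label. The same then holds for some fixed $\theta^*$. Inequality (12) and $\sigma\ge1/S$ conclude the proof. ∎

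### B.2 Proof of Proposition 5.4(i)

**Step: excess risk.** Take $T_j=n$ for all $j$. Every design meets these deadlines, and $\varepsilon_m=(S^2n)^{-v_m}$. Lemma B.1 gives the claim.

**Step: regret.** Let $B=(S^2n)^{1/(1+u_M)}$. It suffices to show $R_n\ge B/(16S^3)$. If $B<S^2$, this follows from the previous instance, where $R_n\ge\Delta_0\ge1/(16S)$.

Otherwise take $T_j=B^{1+u_j}/S^2$ for $j\le M$, so that $T_0\ge1$ and $T_M=n$. By (9), $\varepsilon_j=B^{-u_j}$.

Given any design, let $m$ be the first deployment that it continues beyond round $T_m$, or $m=M$ if there is none. Consider the modified design that behaves identically until that moment and then makes all its remaining updates at once. The modified design meets every deadline, and it shares $\theta_0,\dots,\theta_m$ with the original.

On the event of Lemma B.1 for the modified design, all these models have excess risk at least $\varepsilon_m/(16S)$. The original design plays them for at least $T_m$ rounds in total. Thus $R_n\ge T_m\varepsilon_m/(16S)=B/(16S^3)$. ∎

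### B.3 Proof of Proposition 5.4(ii)

This is a standard application of Fano's method. Let
$$\varepsilon=n^{-\zeta},\qquad\tau=\varepsilon^{\beta/2}/4,\qquad g=\varepsilon^{1-\beta/2}/16,\qquad H=\lceil\varepsilon^{-\beta p/2}\rceil .$$
For $H\ge8$, the Varshamov–Gilbert lemma provides $\Theta\subset\{\pm1\}^H$ with $|\Theta|\ge2^{H/8}$ and pairwise Hamming distances at least $H/8$. Contexts are uniform on $[H]$, actions are signs, and $\pi_\theta(a|j)=(1+\tau\theta(j)a)/2$. In environment $\theta^*$, the variable $-y$ is Bernoulli with mean $(1+g\theta^*(j)a)/2$.

**Step: verifying the assumptions.** For $\theta\ne\theta^*$,
$$\Delta(\theta)\ge\tau g/8=2^{-9}\varepsilon,\qquad\chi^2(\theta^*\|\theta)\le\frac{4\tau^2}{1-\tau^2}\le\varepsilon^\beta .$$
So Assumption 5.1 holds with $\gamma=2^{-18}$. The $D$-diameter of $\Theta$ is at most $3\tau\le\varepsilon^{\beta/2}$. At any smaller radius $\epsilon$, the entropy is at most $H\log2\le2\epsilon^{-p}$. This proves (N).

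**Step: testing.** For any design, the Kullback–Leibler divergence between the observation laws of two environments is at most $3ng^2\le3H/256$. By Fano's inequality, under a uniform $\theta^*$, any model computed from the data differs from $\theta^*$ with probability at least
$$1-\frac{3H/256+\log2}{(H/8)\log2},$$
which exceeds $1/2$ for large $n$. Applied to $\theta_M$, this gives the excess risk bound.

Applied at each round, it shows that the fraction of rounds using a model other than $\theta^*$ has mean at least $1/2$. This fraction is therefore at least $1/4$ with probability at least $1/3$, and in that case $R_n\ge2^{-11}n\varepsilon$. ∎
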